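\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\VC}{VC}

\title{The Kolmogorov-Donoho Exponent of Classification and the Smallest Minimax Optimal ReLU Neural Networks for H\"older Regression Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how large a ReLU neural network classifier has to be when the regression function is $\beta$-H\"older on $[0,1]^d$, the Tsybakov noise condition holds with exponent $\alpha$, and the marginal satisfies the strong density assumption. Existing constructions make the network large enough to approximate the regression function. We show that this wastes a polynomial factor for every $\alpha>0$. Up to polylogarithmic factors, the number of bits needed for excess risk $\epsilon$, and likewise the number of weights at polylogarithmic depth, is $\epsilon^{-q^*}$, where
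\[
q^*=\frac1\beta\max\Big\{\frac{k(d-1)}{k+1},\ \frac{d-\alpha\min\{k+1,\beta\}}{1+\alpha}\Big\}
\]
and $k$ is the largest integer with $k<\beta$ and $\alpha k\le1$. The lower bound holds for the VC-dimension of every class of classifiers. For $d\ge2$ and $\beta>1$, the exponent is a staircase in $\alpha$: there are whole intervals on which a stronger noise condition saves nothing. We also give a rule that attains the Audibert-Tsybakov rate, up to polylogarithmic factors, with networks of the optimal size.
\end{abstract}

\section{Introduction}

Rates of convergence for neural network classifiers are known in many regimes, but less is known about how large the networks must be to attain them. Let $(X,Y)$ be a random vector in $[0,1]^d\times\{0,1\}$ with regression function $\eta(x)=E[Y|X=x]$. The probability of error is minimized by the Bayes classifier $g^*=\mathbf 1_{\{\eta\ge1/2\}}$, and any other classifier is judged by its excess risk over $g^*$. In the model of \cite{AT07}, $\eta$ is $\beta$-H\"older, the Tsybakov noise condition holds with exponent $\alpha$, and $X$ satisfies the strong density assumption. From $n$ independent samples one can then achieve excess risk of order
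\begin{equation}\label{eq:mstar}
n^{-m^*},\qquad m^*:=\frac{\beta(1+\alpha)}{2\beta+d},
\end{equation}
and this rate is minimax optimal when $\alpha\beta\le d$ \cite[Theorems 3.3 and 3.5]{AT07}.

Ko and Huo \cite{KH24} choose the size of the network from the Kolmogorov-Donoho optimal exponent $\gamma^*$ of the class of regression functions. They approximate $\eta$ in $L^2$ and apply a comparison inequality, so that excess risk $\epsilon$ costs $\epsilon^{-(2+\alpha)/(2(1+\alpha)\gamma^*)}$ nonzero weights. Their first example is the model above, for which $\gamma^*=\beta/d$, with particular attention to the range $\alpha<1<\beta$. Approximating $\eta$ in the uniform norm, as in \cite{KOK21} and \cite{ZN22}, lowers the cost to about $\epsilon^{-d/(\beta(1+\alpha))}$. To our knowledge, this is the best available bound for networks of polylogarithmic depth. Better approximation of $\eta$ cannot improve its exponent, since the rates for H\"older balls are known to be sharp (\cite{Yar17}, \cite{EPGB21}, \cite{Nag26}).

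A classifier, however, only has to reproduce the sign of $\eta-1/2$, and only where mistakes are expensive. We therefore \textbf{ask for the Kolmogorov-Donoho exponent of the classification problem itself, with the excess risk as the measure of distortion}. Put
\begin{equation}\label{eq:k}
k:=\max\{j\in\mathbb Z:\ 0\le j<\beta,\ \alpha j\le1\},\qquad \kappa:=\min\{k+1,\beta\},
\end{equation}
\begin{equation}\label{eq:q}
q^*:=\frac1\beta\max\Big\{\frac{k(d-1)}{k+1},\ \frac{d-\alpha\kappa}{1+\alpha}\Big\}.
\end{equation}
\textbf{We prove that this exponent equals $1/q^*$ for all $d\ge1$, $\beta>0$ and $\alpha\ge0$, and that ReLU networks attain it.} Consequently, about $n^{m^*q^*}$ weights are necessary and sufficient for the rate \eqref{eq:mstar} at polylogarithmic depth. With unrestricted depth, the answer is the square root of this number. For every $\alpha>0$,
\[
q^*<\frac{d}{\beta(1+\alpha)}<\frac{(2+\alpha)d}{2\beta(1+\alpha)},
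\]
so both earlier sizes are too large by a polynomial factor.

The integer $k$ has a geometric explanation. The noise condition would be saturated if $\eta-1/2$ vanished to order $1/\alpha$ along a hypersurface. But a $\beta$-H\"older function can only vanish to an integer order, or to an order of at least $\beta$. A hard distribution must therefore round down, and vanish to order $k$ on a whole hypersurface, or round up, and let the support approach the zero set only near a set of dimension $d-\alpha\kappa$. These two options give the two terms of \eqref{eq:q}. \textbf{The main step of the proof is to show that no intermediate behavior and no singularity of the decision boundary is more expensive.}

Several earlier ideas enter our arguments. A packing of independent bumps, as in \cite{AT07}, gives the lower bound $(d-\alpha\beta)/(\beta(1+\alpha))$ on the size exponent. In active learning, \cite{Min12} and \cite{LCK17} use the noise condition to bound the number of cells of side $h$ near the decision boundary by $h^{\alpha\min\{\beta,1\}-d}$, and \cite{LCK17} perturbs a transversal crossing to obtain a lower bound for $\alpha=1$. Their count agrees with ours when $\beta\le1$ or $\alpha\ge1$. It gives too large an exponent throughout the range $0<\alpha<1<\beta$. Classifiers built from local polynomials on adaptively chosen cubes appear in \cite{BCDD14}. Our local scales are modeled on the decomposition of Fefferman and Phong \cite{FP78}, and our covering bound is related to the bounds on zero sets in \cite{Yom84}. A separate line of work (\cite{MT99}, \cite{PV18}, \cite{KP26}) assumes that the decision set is regular. We make no such assumption, and the zero set of a H\"older function can be very irregular.

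In summary, we first find the number of bits and weights that a prescribed excess risk requires, and we then show that networks of this size can be learned at the rate \eqref{eq:mstar}.

\subsection{Organization}
Section \ref{sec:prelim} fixes the notation and adapts Kolmogorov-Donoho theory to classification. Section \ref{sec:exponent} states the matching bounds. Section \ref{sec:rates} treats rates of convergence and works out two examples. The proofs are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

A \textbf{classifier} is a measurable map $g:[0,1]^d\to\{0,1\}$. A \textbf{classification rule} is a sequence of classifiers $\widehat g_n$, each depending measurably on $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. We write $P$ for the law of $(X,Y)$ and $P_X$ for the law of $X$, and we put $f:=\eta-1/2$. The excess risk of $g$ is
\[
\cE_P(g):=P(g(X)\ne Y)-P(g^*(X)\ne Y)=2\int_{\{g\ne g^*\}}|f|\,dP_X .
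\]

\subsection{Notations}
We write $|x|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $|S|$ for the Lebesgue measure of a set. We sometimes split $x=(x',x_d)\in\R^{d-1}\times\R$. A dyadic number is one of $1,\frac12,\frac14,\dots$. For a multi-index $\nu$ and a unit vector $e$, the symbols $\partial^\nu$ and $\partial_e$ denote partial and directional derivatives. The norm $\|f\|_{C^\beta}$ is the smallest $H$ such that all partial derivatives of order less than $\beta$ are bounded by $H$ on $\R^d$, and those of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$.

The positive constants $c,C$ may change from line to line. They depend only on $d$ and the parameters in Section \ref{sec:assumptions}. We write $a\asymp b$ if $cb\le a\le Cb$. The symbols $\tO$ and $\tOm$ also hide fixed powers of $\log(1/\epsilon)$ or $\log n$.

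\subsection{Neural networks}
A ReLU neural network alternates affine maps with the coordinatewise activation $\varrho(x)=\max\{x,0\}$ and realizes a function $F:\R^d\to\R$. Its classifier is $\mathbf 1_{\{F\ge1/2\}}$, and its \textbf{connectivity} is the number of its nonzero weights, including biases. As in \cite{EPGB21} and \cite{KH24}, for a polynomial $\pi$ we let $\NN^\pi(M)$ consist of the classifiers of networks with connectivity at most $M$, depth at most $\pi(\log M)$, and weights bounded by $\pi(M)$.

Let $\cG$ contain the classifiers of all networks with connectivity at most $M\ge2$, depth at most $L$, and arbitrary real weights. Then
\begin{equation}\label{eq:vc}
\VC(\cG)\le C\min\{ML\log M,\ M^2\}.
\end{equation}
For a fixed pattern of nonzero weights, these are the bounds of \cite{BHLM19} and \cite{GJ95}. Once idle neurons are deleted, there are at most $M^{CM}$ patterns. By Sauer's lemma, a union of $T$ classes of VC-dimension at most $V$ has VC-dimension at most $C(V+\log T)$, which gives \eqref{eq:vc}.

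\subsection{Kolmogorov-Donoho approximation theory for classification}
For a set $\cG$ of classifiers and a family $\cP$ of distributions, let
\[
a(\cG,\cP):=\sup_{P\in\cP}\ \inf_{g\in\cG}\cE_P(g).
\]
A decoder that turns strings of $l$ bits into classifiers is a list of $2^l$ classifiers. The definitions in \cite{EPGB21} therefore have the following counterparts.

\begin{definition}[Optimal exponents for classification]
The minimax code length $L(\epsilon,\cP)$ is the smallest $l$ such that $a(\cG,\cP)\le\epsilon$ for some $\cG$ with at most $2^l$ elements. We set
\begin{align*}
\gamma^*(\cP)&:=\sup\{\gamma>0:\ L(\epsilon,\cP)=O(\epsilon^{-1/\gamma})\},\\
\gamma^*_{\mathcal N}(\cP)&:=\sup\{\gamma>0:\ a(\NN^\pi(M),\cP)=O(M^{-\gamma})\text{ for some polynomial }\pi\}.
\end{align*}
\end{definition}

\section{The optimal exponent}\label{sec:exponent}

\subsection{Distributional assumptions}\label{sec:assumptions}
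Fix $\alpha\ge0$, $\beta>0$, and positive numbers $C_0,c_0,\mu_-,\mu_+,H$.

\begin{assumption}[Tsybakov noise condition]\label{as:noise}
$P_X(0<|f|\le t)\le C_0t^\alpha$ for all $t>0$.
\end{assumption}

\begin{assumption}[Strong density]\label{as:density}
$P_X$ is supported on a compact set $A\subset[0,1]^d$ and has a density with values in $[\mu_-,\mu_+]$ on $A$. Moreover, $|A\cap B(x,r)|\ge c_0r^d$ for all $x\in A$ and $0<r\le1$.
\end{assumption}

\begin{assumption}[H\"older smoothness]\label{as:holder}
There is a version $\eta:[0,1]^d\to[0,1]$ of the regression function for which $f$ has an extension to $\R^d$ with $\|f\|_{C^\beta}\le H$.
\end{assumption}

From now on, $\cP$ is the family of all distributions satisfying these assumptions. For each of them we fix one such extension $f$.

\begin{remark}
Up to the normalization of constants, Assumption \ref{as:density} is Definition 2.2 of \cite{AT07}, which is also imposed in the H\"older example of \cite{KH24}. To exclude degenerate families, we suppose that $\mu_-\le1$ and that $C_0$, $\mu_+$ and $1/c_0$ exceed a threshold depending on $d,\alpha,\beta,H$. Only the lower bounds use this.
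\end{remark}

\subsection{Matching bounds}
Our first result applies to classifiers of any kind. It is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $q^*$ be given by \eqref{eq:q} and suppose that $q^*>0$. If $0<\epsilon\le c$, then every set of classifiers $\cG$ with $a(\cG,\cP)\le\epsilon$ satisfies
\[
\VC(\cG)\ge c\,\epsilon^{-q^*}.
\]
\end{theorem}

The next result shows that ReLU networks reach this bound. It is proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1/3$.
\begin{enumerate}
\item[(i)] There is a set $\cG$ of $\exp(\tO(\epsilon^{-q^*}))$ ReLU network classifiers with $a(\cG,\cP)\le\epsilon$. Each network has connectivity $\tO(\epsilon^{-q^*})$, depth at most $C\log(1/\epsilon)$, and weights bounded by $\epsilon^{-C}$.
\item[(ii)] If the depth and the weights are unrestricted, connectivity $\tO(\epsilon^{-q^*/2})$ suffices.
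\end{enumerate}
\end{theorem}

A set of $2^l$ classifiers has VC-dimension at most $l$. The two theorems and \eqref{eq:vc} thus give the exponents, with the convention $1/0=\infty$.

\begin{corollary}
For all $d\ge1$, $\beta>0$ and $\alpha\ge0$, we have $\gamma^*(\cP)=\gamma^*_{\mathcal N}(\cP)=1/q^*$.
\end{corollary}

\begin{remark}[The staircase]
The exponent $q^*$ is continuous and nonincreasing in $\alpha$. It equals $(d-\alpha\beta)/(\beta(1+\alpha))$ when $\alpha\beta\le1$. If $d\ge2$, then for each integer $1\le j<\beta$ it has the constant value $j(d-1)/(\beta(j+1))$ on the nondegenerate interval
\[
\frac{d+j}{(j+1)\min\{j+1,\beta\}+j(d-1)}\le\alpha\le\frac1j .
\]
\end{remark}

\begin{remark}[Uniform marginal]
The plateaus are not caused by irregular supports. On each of them, and also whenever $\kappa=\beta$ and $\alpha\le1$, our lower bound uses only the uniform marginal on $[0,1]^d$. This covers all $\beta\le2$ with $\alpha\le1$. We do not determine the exponent of the subfamily with uniform marginal in the remaining cases.
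\end{remark}

\begin{remark}[Bounded density]
If the density is only bounded above, the exponent $d/(\beta(1+\alpha))$ of uniform approximation cannot be improved. As in \cite[Theorem 4.1]{AT07}, put a bump of height $\pm ch^\beta$ on every cell of side $h$ in one half of the cube. Give density one to balls at the centers of these cells, of total volume $\asymp h^{\alpha\beta}$, and spread the remaining mass over the other half, where $f=0$. Then apply the proof of Lemma \ref{lem:cube}.
\end{remark}

\section{Rates of convergence}\label{sec:rates}

The networks of Theorem \ref{thm:upper} are small because their weights are spent in places that depend on $P$. We now show that these places can be found from the sample.

\subsection{Convergence rates}
Recall $m^*$ from \eqref{eq:mstar}. The following theorem is proved in Appendix \ref{app:rates}.

\begin{theorem}\label{thm:rates}
\begin{enumerate}
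\item[(i)] There is a classification rule with
\[
\sup_{P\in\cP}E[\cE_P(\widehat g_n)]=\tO(n^{-m^*})
\]
whose output is always a ReLU network of connectivity $\tO(n^{m^*q^*})$, depth $O(\log n)$, and weights bounded by a polynomial in $n$. If the depth and the weights are unrestricted, connectivity $\tO(n^{m^*q^*/2})$ suffices.
\item[(ii)] Let $q^*>0$ and $m>0$. Suppose that a rule outputs ReLU networks with arbitrary real weights and connectivity at most $M_n$, and that $\sup_{P\in\cP}E[\cE_P(\widehat g_n)]=\tO(n^{-m})$. Then $M_n=\tOm(n^{mq^*/2})$. If the depth is bounded by a polynomial in $\log(nM_n)$, then $M_n=\tOm(n^{mq^*})$.
\end{enumerate}
\end{theorem}

For $\alpha\beta\le d$, this identifies the size of the smallest minimax optimal network up to polylogarithmic factors. For $\alpha\beta>d$, it identifies the size needed for the rate \eqref{eq:mstar}, and we make no claim about the optimality of that rate.

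\begin{remark}
The rule in (i) uses the parameters of $\cP$, and we do not claim that it is computationally efficient. In part of the range it can be replaced by the minimizer of the empirical $0$-$1$ loss studied in \cite{KH24}. If $P_X(f=0)=0$, the expected excess risk of this minimizer over a countable class $\cG$ of VC-dimension $V\ge1$ is at most
\[
C\Big(\inf_{g\in\cG}\cE_P(g)+\big(V\log n/n\big)^{\frac{1+\alpha}{2+\alpha}}\Big),
\]
see \cite{MN06}. Take for $\cG$ all networks with rational weights and the first set of size bounds in (i). The display is then $\tO(n^{-m^*})$ whenever $q^*=(d-\alpha\beta)/(\beta(1+\alpha))$, and in particular whenever $\alpha\beta\le1$. At the connectivity used in \cite{KH24}, this inequality does not give that rate for any $\alpha>0$.
\end{remark}

\subsection{Two examples}

\subsubsection{Functions of one variable}
For $d=1$ we have $m^*q^*=\max\{1-\alpha\beta,0\}/(2\beta+1)$, while the connectivity in \cite{KH24} is $n^{(2+\alpha)/(4\beta+2)}$. The two exponents agree only at $\alpha=0$. Once $\alpha\beta\ge1$, polylogarithmically many weights suffice.

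\subsubsection{Functions of two variables}
For $d=2$ and $\beta=3$, the exponent has two plateaus before it vanishes:
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|cccccc}
\alpha&[0,\frac4{11}]&[\frac4{11},\frac12]&[\frac12,\frac35]&[\frac35,1]&[1,2]&[2,\infty)\\\hline
q^*&\frac{2-3\alpha}{3(1+\alpha)}&\frac29&\frac{2-2\alpha}{3(1+\alpha)}&\frac16&\frac{2-\alpha}{3(1+\alpha)}&0
\end{array}
\]
At $\alpha=1/2$, the minimax rate is $n^{-9/16}$. The connectivity in \cite{KH24} is $n^{5/16}$, uniform approximation needs $n^{1/4}$, and independent bumps give the lower bound $n^{1/16}$. The correct size is $n^{1/8}$.

The model with $d=4$, $\beta=6$ and $\alpha=1/2$ has the same minimax rate, and its regression functions have the same optimal exponent $\gamma^*=3/2$. Its correct size is $n^{3/16}$. Hence no formula in $\alpha$, $\gamma^*$ and $m^*$ alone gives the optimal connectivity, even among H\"older classes.

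\appendix
\section{Proofs}\label{app}

Both bounds use the classical sublevel set estimate (see \cite{CCW99}). If $i\ge1$ and $\phi\in C^i(I)$ satisfies $|\phi^{(i)}|\ge\lambda>0$ on an interval $I$, then
\begin{equation}\label{eq:sublevel}
|\{y\in I:\ |\phi(y)|\le t\}|\le C_i\,(t/\lambda)^{1/i}\qquad\text{for all }t>0.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We start with a standard averaging argument.

\begin{lemma}\label{lem:cube}
Let $z_1+S,\dots,z_N+S$ be disjoint translates of a measurable set $S$. Suppose that for each $\omega\in\{-1,1\}^N$ there is $P_\omega\in\cP$ whose support contains these sets and which satisfies $\omega_if_\omega\ge t>0$ on $z_i+S$ for every $i$. If $\VC(\cG)\le N/100$, then $a(\cG,\cP)\ge c\,tN|S|$.
\end{lemma}

\begin{proof}
Choose any $g_\omega\in\cG$ for each $\omega$. For $y\in S$, let $D(\omega,y)$ be the number of indices $i$ with $2g_\omega(z_i+y)-1\ne\omega_i$. By Sauer's lemma, $\cG$ induces at most $(100e)^{N/100}\le e^{N/16}$ labelings of the points $z_i+y$. By Hoeffding's inequality, a uniformly random $\omega$ is within Hamming distance $N/4$ of a given labeling with probability at most $e^{-N/8}$. Hence $E_\omega D(\omega,y)\ge(1-e^{-1/16})N/4$ for every $y$, and
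\[
E_\omega\,\cE_{P_\omega}(g_\omega)\ge2t\mu_-\int_SE_\omega D(\omega,y)\,dy\ge c\,tN|S|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For all small $h$ in a geometric sequence, we construct families as in Lemma \ref{lem:cube} with
\[
N\asymp h^{-D},\qquad tN|S|\asymp h^{b}.
\]
Taking the smallest $h$ for which the bound of the lemma exceeds $\epsilon$ then gives $\VC(\cG)\ge c\epsilon^{-D/b}$. It suffices to realize each positive term of \eqref{eq:q} as such a ratio $D/b$.

In each construction, $X$ is uniform on a set $A$ with $|A|\ge c$. The functions $\psi_i$ are smooth, take values in $[0,1]$, have disjoint supports, and satisfy $|\partial^\nu\psi_i|\le C_\nu h^{-|\nu|}$. Thus $\|h^\beta\sum_ia_i\psi_i\|_{C^\beta}\le C$ whenever $|a_i|\le2$. We define $f_\omega$ on the cube by a formula with a small constant factor $\sigma\le1$. Multiplying the same formula by a fixed cutoff function gives the extension required by Assumption \ref{as:holder}. We verify $P_X(|f_\omega|\le u)\le Cu^\alpha$ for $u\le1$, which is enough for Assumption \ref{as:noise}. The constants in the constructions depend only on $d,\alpha,\beta,H$.

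\medskip\noindent\emph{The first term.} Let $k\ge1$ and $d\ge2$, let $h$ be dyadic, and take $A=[0,1]^d$. Divide $[0,1]^{d-1}$ into $N=h^{1-d}$ cubes of side $h$. Let $\psi_i$ be supported inside the $i$th cube and equal to one on the concentric cube $Q_i$ of side $h/2$. Put
\[
f_\omega(x)=\sigma\Big((x_d-\tfrac12)^k+h^\beta\sum_i\omega_i\psi_i(x')\Big).
\]
Applying \eqref{eq:sublevel} in the variable $x_d$ gives $P_X(|f_\omega|\le u)\le Cu^{1/k}\le Cu^\alpha$. On the set $z_i+S:=Q_i\times\{|x_d-\frac12|^k\le h^\beta/2\}$ we have $\omega_if_\omega\ge\sigma h^\beta/2$. Hence $D=d-1$ and $b=\beta(1+1/k)$.

\medskip\noindent\emph{The second term when $\kappa=\beta$.} We may assume $\alpha\beta<d$. For dyadic $h$, put $w=h\lceil h^{\alpha\beta/d-1}/4\rceil\asymp h^{\alpha\beta/d}$. Divide $[0,w]^d$ into $N\asymp h^{\alpha\beta-d}$ cubes of side $h$ with centers $z_i$. Let $\psi$ be a smooth radial function that equals one on $B(0,1/8)$, vanishes outside $B(0,1/4)$, and has negative radial derivative in between. With $\psi_i(x)=\psi((x-z_i)/h)$, put
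\[
f_\omega(x)=\sigma\Big(\sum_{l=1}^d\varrho(x_l-w)^\beta+h^\beta-h^\beta\sum_i(1-\omega_i)\psi_i(x)\Big).
\]
If $\alpha\le1$, take $A=[0,1]^d$. If $\alpha>1$, remove the shells $h/8<|x-z_i|<h/4$ from the cube. The volume condition in Assumption \ref{as:density} holds for $r\le Ch$ by scaling. It holds for larger $r$ because $A$ contains a fixed fraction of every grid cube of side $h$.

If $u\ge\sigma h^\beta/2$, the set $A\cap\{|f_\omega|\le u\}$ lies in $[0,w+Cu^{1/\beta}]^d$, whose volume is at most $C(h^{\alpha\beta}+u^{d/\beta})\le Cu^\alpha$. If $u<\sigma h^\beta/2$, the set lies in the shells, so it is empty for $\alpha>1$. For $\alpha\le1$, its volume is at most $Cw^du/h^\beta\le Cu^\alpha$, since $|\nabla\psi|\ge c$ on $\{1/4\le\psi\le3/4\}$. Finally, $\omega_if_\omega=\sigma h^\beta$ on $z_i+S$ with $S=B(0,h/8)$. Hence $D=d-\alpha\beta$ and $b=\beta(1+\alpha)$.

\medskip\noindent\emph{The second term when $\kappa<\beta$.} Now $\kappa=k+1$ is an integer, and $\alpha\kappa>1$ by the maximality of $k$. We may therefore assume that $D:=d-\alpha\kappa$ lies in $(0,d-1)$. Put $\xi=2^{-(d-1)/D}<1/2$. Let $\Sigma$ be the product of $d-1$ copies of the two-piece Cantor set in $[\frac14,\frac34]$ with contraction ratio $\xi$.

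For $h=\xi^j$, the set $\Sigma$ is the union of $N=h^{-D}$ translates $\Sigma_i$ of one set of diameter at most $Ch$. Their mutual distances are at least $4c_1h$, for a constant $c_1\le1/16$. Using this at all scales, we get
\begin{equation}\label{eq:cantor}
|\{x'\in\R^{d-1}:\ \dist(x',\Sigma)\le v\}|\asymp v^{d-1-D},\qquad0<v\le1.
\end{equation}
Choose $\psi_i$ equal to one within distance $c_1h$ of $\Sigma_i$. Put $w=c_1h^{\beta/\kappa}\le c_1h$ and
\[
A=\{x:\ \dist(x',\Sigma)\le x_d\le\tfrac14,\ x_d\notin(w/2,2w)\},\qquad
f_\omega(x)=\sigma\Big(x_d^\kappa+w^\kappa\sum_i\omega_i\psi_i(x')\Big).
\]

To check Assumption \ref{as:density}, note that $A$ is a union of translates of $\Gamma_-\cup\Gamma_+$, where
\[
\Gamma_-=\{|x'|\le x_d\le w/2\},\qquad\Gamma_+=\{|x'|\le x_d,\ 2w\le x_d\le\tfrac14\}.
\]
A convex body $\Gamma$ satisfies $|\Gamma\cap B(x,r)|\ge|\Gamma|\min\{1,r/\operatorname{diam}\Gamma\}^d$ at each of its points. This gives the bound $cr^d$ for $x\in\Gamma_+$ and $r\le1$, and for $x\in\Gamma_-$ and $r\le6w$. If $x\in\Gamma_-$ and $r>6w$, then $B(x,r)$ contains the ball of radius $r/2$ around $(0,2w)\in\Gamma_+$, and the bound follows again.

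The part of $A$ with $x_d\le w/2$ is the disjoint union of the sets
\[
z_i+S:=\{\dist(x',\Sigma_i)\le x_d\le w/2\}.
\]
On $z_i+S$ we have $\omega_if_\omega\ge\sigma w^\kappa/2$, and on the rest of $A$ we have $f_\omega\ge\sigma x_d^\kappa/2$. Thus $|f_\omega|\ge\sigma x_d^\kappa/2$ on all of $A$. Integrating \eqref{eq:cantor} gives
\[
P_X(|f_\omega|\le u)\le Cu^{(d-D)/\kappa}=Cu^\alpha,\qquad N|S|\asymp w^{d-D}\asymp h^{\alpha\beta}.
\]
Since $t=\sigma w^\kappa/2\asymp h^\beta$, we obtain $b=\beta(1+\alpha)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Fix $P\in\cP$. We cut the part of $\{f>0\}$ near the support into pieces, and we show that each piece is either cheap to describe or cheap to misclassify.

Let $K=\max\{H,2^\beta\}$. For $s\in\{\kappa,\beta\}$, define the local scale
\[
R_s(x):=\max_{|\nu|<s}\big(|\partial^\nu f(x)|/K\big)^{1/(s-|\nu|)}.
\]
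Since $|\partial^\nu f|\le K$, we have $R_\kappa\le R_\beta\le1$. The number $s$ is either $\beta$ or an integer less than $\beta$. In both cases, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Big|\partial^\nu f(y)-\sum_{|\mu|<s-|\nu|}\partial^{\nu+\mu}f(x)\frac{(y-x)^\mu}{\mu!}\Big|\le C|y-x|^{s-|\nu|},\qquad|\nu|<s.
\end{equation}

\begin{lemma}\label{lem:type}
There is a constant $\theta\in(0,1)$ with the following property. If $s\in\{\kappa,\beta\}$ and $R=R_s(x)>0$, then there are an integer $0\le i<s$ and a unit vector $e_0$ such that
\[
|\partial_e^if(y)|\ge cR^{s-i}
\]
for all $y\in B(x,\theta R)$ and all unit vectors $e$ with $|e-e_0|\le\theta$.
\end{lemma}

\begin{proof}
We have $|\partial^\nu f(x)|\le KR^{s-|\nu|}$ for all $|\nu|<s$, with equality for some $\nu$. Let $i$ be the order of that $\nu$. The largest coefficient of the homogeneous polynomial $e\mapsto\partial^i_ef(x)$ is comparable to $R^{s-i}$. Hence $|\partial_{e_0}^if(x)|\ge cR^{s-i}$ for some unit vector $e_0$. For $y$ and $e$ as in the statement, \eqref{eq:taylor} gives
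\[
|\partial_e^if(y)-\partial^i_{e_0}f(x)|\le C(\theta+\theta^{s-i})R^{s-i}.
\]
It remains to take $\theta$ small.
\end{proof}

Put $\delta=\theta K^{-1/\beta}/4$. For dyadic numbers $r\le1/2$ and $W\in[r,1]$, define
\[
G_{r,W}:=\Big\{x\in[0,1]^d:\ \dist(x,A)\le\delta r,\quad r^\beta<f(x)\le(2r)^\beta,\quad\tfrac W2<\max\{R_\kappa(x),r\}\le W\Big\}.
\]
If $k=0$, then $R_\kappa=(f/K)^{1/\kappa}\le r$ on this set, so we only consider $W=r$. Define also
\[
N(r,W):=W^{\alpha\kappa-d}(W/r)^{d-1},\qquad\ell(r,W):=r^\beta W^{\alpha\beta}(r/W)^{\beta/k},
\]
where the last factor is $1$ if $k=0$. The next lemma is the main step.

\begin{lemma}\label{lem:pieces}
\begin{enumerate}
\item[(a)] $G_{r,W}$ can be covered by at most $CN(r,W)\log(1/r)$ balls of radius $2r$.
\item[(b)] If $W>r$, then $r^\beta|G_{r,W}|\le C\ell(r,W)$.
\item[(c)] $N(r,W)\le\ell(r,W)^{-q^*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
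Write $t=(2r)^\beta$.

\medskip\noindent\emph{Step 1: a cover at scale $W$.} Let $x\in G_{r,W}$. Then
\[
R_\beta(x)\ge\max\{R_\kappa(x),K^{-1/\beta}r\}\ge K^{-1/\beta}W/2,
\]
so Lemma \ref{lem:type} with $s=\beta$ applies on $B(x,2\delta W)$. By Rolle's theorem, $f$ has finitely many zeros on each chord of this ball in direction $e_0$. Its zero set in the ball is therefore null. Since $R_\kappa(x)\le W$, inequality \eqref{eq:taylor} with $s=\kappa$ gives $|f|\le CW^\kappa$ on the ball. The ball also contains a ball of radius $\delta W$ centered in $A$. By Assumption \ref{as:density},
\[
P_X\big(B(x,2\delta W)\cap\{0<|f|\le CW^\kappa\}\big)\ge cW^d.
\]
Take a maximal $\delta W$-separated subset of $G_{r,W}$. The balls of radius $2\delta W$ around its points have bounded overlap, so by Assumption \ref{as:noise} it has at most $CW^{\alpha\kappa-d}$ points. Thus $G_{r,W}$ is covered by at most $CW^{\alpha\kappa-d}$ sets of the form
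\[
Z_x:=B(x,\delta W)\cap\{|f|\le t\},\qquad x\in G_{r,W}.
\]

\medskip\noindent\emph{Step 2: proof of (a).} It suffices to cover $Z_x$ by $C(W/r)^{d-1}\log(1/r)$ balls of radius $2r$. Let $c_*\le\delta$ be a small constant, to be specified below. The claim is trivial for $r\ge c_*W$, so assume $r<c_*W$.

Take $i$ and $e_0$ from Lemma \ref{lem:type} with $s=\beta$. If $i=0$, then $t\ge f(x)\ge cW^\beta$, which is impossible for small $c_*$. So $i\ge1$. Consider the Lipschitz function
\[
v:=\log\max\{|f|,t\}.
\]
By Rolle's theorem, every chord of $B(x,2\delta W)$ in a direction $e$ with $|e-e_0|\le\theta$ splits into at most $2i$ intervals on which $|f|$ is monotone. The variation of $v$ along the chord is thus at most $2i\log(K/t)\le C\log(1/r)$. We can choose $d$ such directions that form a basis with bounded condition number. Integrating over the chords gives
\begin{equation}\label{eq:bv}
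\int_{B(x,2\delta W)}|\nabla v|\le CW^{d-1}\log(1/r).
\end{equation}

We next show that each point of $Z_x$ accounts for a definite part of this integral. Let $y\in Z_x$. Let $p$ be the Taylor polynomial of $f$ at $y$ of degree $\lceil\beta\rceil-1$, and let $J$ be the maximum of $|p|$ on $B(y,r/2)$, attained at $y_1$. By the equivalence of norms on polynomials of bounded degree,
\[
J\ge cr^i|\partial_{e_0}^if(y)|\ge c(W/r)^{\beta-i}r^\beta,\qquad|\nabla p|\le CJ/r\ \text{ on }B(y,r).
\]
Moreover, $|p(y)|\le t$, and $|f-p|\le Cr^\beta$ on $B(y,r)$. As $i<\beta$, we can choose $c_*$ so small that $t+Cr^\beta\le J/8$. For a small constant $c\le1/2$, we then have $v\le\log(J/4)$ on $B(y,cr)$ and $v\ge\log(J/2)$ on $B(y_1,cr)$. The Poincar\'e inequality yields
\[
\int_{B(y,r)}|\nabla v|\ge\frac cr\,\inf_{\lambda\in\R}\int_{B(y,r)}|v-\lambda|\ge cr^{d-1}.
\]
Since $B(y,r)\subset B(x,2\delta W)$, comparison with \eqref{eq:bv} shows that a $2r$-separated subset of $Z_x$ has at most $C(W/r)^{d-1}\log(1/r)$ points. A maximal one gives the cover.

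\medskip\noindent\emph{Step 3: proof of (b).} Here $k\ge1$, and $R_\kappa(x)>W/2$ for $x\in G_{r,W}$. So Lemma \ref{lem:type} with $s=\kappa$ applies on $B(x,\delta W)$, with some $i\le k$. We claim that
\[
|Z_x|\le CW^d(t/W^\kappa)^{1/k}.
\]
If $i=0$, then $t\ge cW^\kappa$ and the claim is trivial. If $i\ge1$, we apply \eqref{eq:sublevel} on the chords in direction $e_0$ and get $|Z_x|\le CW^{d-1}(t/W^{\kappa-i})^{1/i}=CW^d(t/W^\kappa)^{1/i}$. The claim follows because $t\le2^\beta W^\kappa$ and $i\le k$. By Step 1,
\[
|G_{r,W}|\le Cr^{\beta/k}W^{-\kappa(1/k-\alpha)}\le Cr^{\beta/k}W^{-\beta(1/k-\alpha)}=Cr^{-\beta}\ell(r,W),
\]
where we used $\alpha k\le1$, $\kappa\le\beta$ and $W\le1$.

\medskip\noindent\emph{Step 4: proof of (c).} Write $W=r^\lambda$ with $0\le\lambda\le1$. Then
\[
N(r,W)=r^{-\lambda(d-\alpha\kappa)-(1-\lambda)(d-1)},\qquad\ell(r,W)=r^{\lambda\beta(1+\alpha)+(1-\lambda)\beta(1+1/k)},
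\]
where the terms containing $1-\lambda$ are absent if $k=0$. By \eqref{eq:q}, we have $d-\alpha\kappa\le q^*\beta(1+\alpha)$, and $d-1\le q^*\beta(1+1/k)$ if $k\ge1$. The convex combination of these inequalities gives (c).
\end{proof}

We now build the networks. For use in Appendix \ref{app:rates}, we show that they also work for all distributions close to $P$.

\begin{lemma}\label{lem:network}
Let $h\le1/4$ be dyadic, and put $\epsilon_h=h^{\beta(1+\alpha)}$ and $N_h=\epsilon_h^{-q^*}\log^3(1/h)$. For each $P\in\cP$ there is a ReLU network of connectivity at most $CN_h$, depth at most $C\log(1/h)$ and weights bounded by $h^{-C}$, whose classifier $g_{P,h}$ has the following property. If $P'\in\cP$ has support $A'$ and regression function $1/2+f'$, and if
\begin{equation}\label{eq:close}
\dist(x,A)\le\delta h\quad\text{and}\quad|f'(x)-f(x)|\le h^\beta\qquad\text{for all }x\in A',
\end{equation}
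then $\cE_{P'}(g_{P,h})\le C\epsilon_h\log^2(1/h)$.

The network is described by $CN_h\log(1/h)$ bits. If the depth and the weights are unrestricted, the same risk bound holds with connectivity $C\sqrt{N_h}\log^C(1/h)$.
\end{lemma}

\begin{proof}
There are at most $C\log^2(1/h)$ pairs $(r,W)$ with $r\ge h$. Call such a pair \emph{kept} if $\ell(r,W)>\epsilon_h$. We construct a realization $F$ such that, on $[0,1]^d$,
\begin{equation}\label{eq:gap}
F=0\ \text{ on }\{f\le0\},\qquad F\ge1\ \text{ on }G_{r,W}\text{ for every kept pair}.
\end{equation}

\medskip\noindent\emph{The risk.} Assume \eqref{eq:close} and \eqref{eq:gap}. By the noise condition for $P'$, the points with $|f'|\le2h^\beta$ contribute at most $C\epsilon_h$ to the excess risk. At every other point of $A'$, the functions $f$ and $f'$ have the same sign, $|f|>h^\beta$, and $|f'|\le2|f|$. If such a point is misclassified, it therefore belongs to some $G_{r,W}$ with $r\ge h$ that is not kept.

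For $W>r$, this piece contributes at most $Cr^\beta\mu_+|G_{r,W}|\le C\ell(r,W)$, by Lemma \ref{lem:pieces}(b). For $W=r$, it contributes at most $Cr^{\beta(1+\alpha)}=C\ell(r,r)$, by the noise condition for $P'$. In both cases the contribution is at most $C\epsilon_h$, and we sum over the pairs.

\medskip\noindent\emph{The network.} Let $\tau$ be a small dyadic constant. Let $\mathcal Q_r$ be the set of closed dyadic subcubes of $[0,1]^d$ of side $\tau r$ that meet $G_{r,W}$ for some kept pair $(r,W)$. By Lemma \ref{lem:pieces}(a) and (c), the sets $\mathcal Q_r$ contain at most $CN_h$ cubes in total.

For $Q\in\mathcal Q_r$, take the Taylor polynomial of $f$ of degree $\lceil\beta\rceil-1$ at the center of $Q$, and write it in the monomials $x^\nu$. Its coefficients are bounded by $C$. Round them to $C\log(1/h)$ binary digits. The monomials can be approximated on $[0,1]^d$ within $ch^\beta$ by one ReLU network with bounded weights whose depth and connectivity are $O(\log(1/h))$ (\cite{Yar17}, \cite{EPGB21}). Substituting its outputs for the monomials gives a function $p_Q$. For suitable constants,
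\[
|p_Q-f|\le r^\beta/4\ \text{ on }3Q\cap[0,1]^d,\qquad|p_Q|\le C_1\ \text{ on }[0,1]^d,
\]
where $3Q$ is the concentric cube with three times the side. Let $D_Q(x)$ be the $\ell^1$ distance from $x$ to $Q$, which is a sum of $2d$ ReLU units. Define
\[
F(x):=4h^{-\beta}\sum_{r\ge h}\ \sum_{Q\in\mathcal Q_r}\varrho\Big(p_Q(x)-\frac{r^\beta}2-\frac{C_1}{\tau r}D_Q(x)\Big).
\]
If the summand of $Q$ is positive at $x$, then $x\in3Q$ and $f(x)>r^\beta/4$. If $x$ lies in a kept piece $G_{r,W}$, it lies in some $Q\in\mathcal Q_r$, whose summand is at least $r^\beta/4\ge h^\beta/4$. This proves \eqref{eq:gap}.

All cubes share the network for the monomials. Each cube adds $O(1)$ weights and is described by $O(\log(1/h))$ bits. This gives the stated bounds.

\medskip\noindent\emph{Unrestricted depth.} We use the representation of sparse vectors in \cite{Sie23}. If $u\in\{0,1\}^T$ has at most $N\ge1$ nonzero entries, then some ReLU network of bounded width and depth at most $C\sqrt{N(1+\log T)}$ maps each $j\in\{1,\dots,T\}$ to $u_j$.

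For each $r$, a network with $O(\log(1/h))$ weights computes the index of the dyadic cube $Q_r(x)$ of side $\tau r$ that contains $x$. It extracts the binary digits of the coordinates one at a time, using a steep ramp in place of a threshold. If the ramps are steep enough, all indices are exact outside a set of Lebesgue measure at most $\epsilon_h$.

Set $p_Q=0$ for the cubes of side $\tau r$ outside $\mathcal Q_r$, and write each rounded coefficient as the difference of its positive and negative parts. Each binary digit of these parts, viewed as a function of the index, is a vector of length at most $Ch^{-d}$ with at most $CN_h$ nonzero entries. There are $O(\log^2(1/h))$ such vectors over all $r$, and we compute them by the cited result. The product of a digit $b\in\{0,1\}$ and an approximate monomial $y\in[-2,2]$ equals $\varrho(y+2b-2)-\varrho(-y+2b-2)$. Outside the exceptional set we can thus compute
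\[
4h^{-\beta}\sum_{r\ge h}\varrho\big(p_{Q_r(x)}(x)-r^\beta/2\big)
\]
with $C\sqrt{N_h}\log^C(1/h)$ weights. This function satisfies \eqref{eq:gap} as before. The exceptional set adds at most $\mu_+\epsilon_h$ to the excess risk.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:network} with $P'=P$ and the largest dyadic $h\le1/4$ for which its risk bound is at most $\epsilon$. Then $\log(1/h)\le C\log(1/\epsilon)$ and $N_h=\tO(\epsilon^{-q^*})$. Take $\cG=\{g_{P,h}:P\in\cP\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}}\label{app:rates}

\begin{proof}
(i) We may assume that $n$ is large. Let $\widehat\eta$ be the local polynomial estimator of \cite{AT07}, computed from the first $\lfloor n/2\rfloor$ samples. By \cite[Theorem 3.2]{AT07}, for all $P\in\cP$, all $v>0$ and $P_X$-almost every $x$,
\begin{equation}\label{eq:AT}
\Pr\big(|\widehat\eta(x)-\eta(x)|\ge v\big)\le C\exp\big(-cn^{2\beta/(2\beta+d)}v^2\big).
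\end{equation}
Let $I$ index the remaining samples. Put $u=n^{-1/(2\beta+d)}(\log n)^{1/\beta}$, and let $\zeta\in(0,1)$ be a small constant. Consider the event that
\begin{enumerate}
\item[(1)] $X_i\in A$ and $|\widehat\eta(X_i)-\eta(X_i)|<u^\beta$ for all $i\in I$, and
\item[(2)] every point of $A$ is within $\zeta u$ of some $X_i$ with $i\in I$.
\end{enumerate}
By \eqref{eq:AT}, condition (1) fails with probability at most $Cn\exp(-c\log^2n)$. By Assumption \ref{as:density} and a union bound over a $\zeta u/2$-net of $A$, condition (2) fails with probability at most $Cu^{-d}\exp(-cnu^d)$. Both bounds decay faster than any power of $n$, so it suffices to bound the excess risk on this event.

Fix a sequence $P^1,P^2,\ldots\in\cP$ whose pairs $(f^j,A^j)$ are dense among all pairs arising from $\cP$, for the uniform norm on $[0,1]^d$ and the Hausdorff distance. Such a sequence exists because both metrics are separable. Let $j$ be the first index such that
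\[
\dist(X_i,A^j)<\zeta u\quad\text{and}\quad|\widehat\eta(X_i)-\tfrac12-f^j(X_i)|<u^\beta\qquad\text{for all }i\in I,
\]
with $j=1$ if there is none. This choice is measurable, and on our event a suitable index exists by (1). The rule outputs $\widehat g_n=g_{P^j,h}$, where $h$ is the smallest dyadic number with $h\ge C_2u$ and $C_2$ is a large constant.

We verify \eqref{eq:close}, with $P^j$ in the role of $P$ and the true distribution in the role of $P'$. Let $x\in A$. By (2), $\dist(x,A^j)\le2\zeta u$. The function $\Delta=f-f^j$ satisfies $\|\Delta\|_{C^\beta}\le2H$ and $|\Delta(X_i)|\le2u^\beta$ for $i\in I$. Let $p$ be its Taylor polynomial at $x$ of degree $\lceil\beta\rceil-1$, and let $J$ be the maximum of $|p|$ on $B(x,2u)$.

The Remez inequality of \cite{BG73} bounds the supremum of a polynomial of bounded degree on a ball by a constant times its supremum on any subset that fills a fixed fraction of the ball. Hence $J\le C\sup_{A\cap B(x,u)}|p|$. Each $y\in A\cap B(x,u)$ is within $\zeta u$ of some $X_i\in B(x,2u)$ with $i\in I$. For this point, $|p(X_i)|\le Cu^\beta$ and $|p(y)-p(X_i)|\le C\zeta J$. Therefore
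\[
J\le Cu^\beta+C\zeta J,
\]
with $C$ independent of $\zeta$. For small $\zeta$, we conclude that $|\Delta(x)|=|p(x)|\le Cu^\beta$. Thus \eqref{eq:close} holds if $C_2$ is large.

Lemma \ref{lem:network} now bounds the excess risk by $Cn^{-m^*}\log^{3+\alpha}n$. Since $N_h\le Cn^{m^*q^*}\log^3n$, it also gives both claims on the connectivity.

\medskip
(ii) Let $\cG_n$ be the set of possible outputs of the rule at sample size $n$. Then
\[
a(\cG_n,\cP)\le\sup_{P\in\cP}E[\cE_P(\widehat g_n)]=\tO(n^{-m}),
\]
so $\VC(\cG_n)=\tOm(n^{mq^*})$ by Theorem \ref{thm:lower}. The second bound in \eqref{eq:vc} gives $M_n=\tOm(n^{mq^*/2})$. For the last claim we may assume $M_n\le n^{mq^*}$. The depth and $\log M_n$ are then polylogarithmic in $n$, and the first bound in \eqref{eq:vc} gives $M_n=\tOm(n^{mq^*})$.
\end{proof}

\end{document}
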